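\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Fu}{F_{\mathrm u}}
\newcommand{\Gu}{G_{\mathrm u}}
\newcommand{\Ot}{\tilde O}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{The High-Resolution Capacity of the Gaussian Channel with Optimized Quantizer Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity of the real Gaussian channel with an average power constraint and a memoryless $K$-level threshold quantizer, optimized jointly over the input and the thresholds.
As $K\to\infty$, the loss relative to the unquantized capacity is shown to be $(1+o(1))\mathcal L(P/K^2)$, uniformly over signal-to-noise ratios $P$ bounded away from zero.
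The function $\mathcal L$ is expressed through one concave function, which is a limit of amplitude-constrained capacity problems.
We then prove that the optimal design undergoes a transition.
There is a constant $s_{\mathrm c}\in(0,\infty)$ such that, for $P=sK^2$ and $K\to\infty$:
1) if $s\ge s_{\mathrm c}$, locally uniform quantizers achieve the capacity, which has an explicit formula;
and
2) if $s<s_{\mathrm c}$, every locally uniform sequence of quantizers, including Bennett's companders, stays a positive distance below the capacity.
The constant $s_{\mathrm c}$ is not evaluated numerically.
When $P/K^2\to0$ with $P$ bounded away from zero, the loss is asymptotic to $\frac{\sqrt3\pi}{4}P/K^2$ nats, so a Gaussian codebook with Lloyd--Max quantization and nearest neighbor decoding has the smallest possible loss to first order.
\end{abstract}

\section{Introduction}

A digital receiver sees the channel only through an analog-to-digital converter (ADC), and the cost of the ADC grows quickly with its number of levels $K$.
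The designer therefore wants to know how much capacity a given resolution forfeits at a given signal-to-noise ratio (SNR) $P$, and where the thresholds should be placed.
When the resolution is chosen to match the data rate, $K$ is of the order of $\sqrt P$.
The cells of the quantizer are then narrow compared with the signal, but not compared with the noise.

Zhou, Pang and Zhang \cite{ZPZ} analyzed the rate loss for a fixed architecture, consisting of a Gaussian codebook, a uniform quantizer with gain control, and a nearest neighbor decoder.
Their tool is the generalized mutual information (GMI), following \cite{Zhang12}.
The GMI is an achievable rate.
It does not tell how much of the loss is forced by the ADC and how much comes from the architecture.
That requires the capacity, optimized over both the input and the quantizer.

This joint optimization is not convex.
Singh, Dabeer and Madhow \cite{SDM} proved that $K+1$ mass points suffice for a fixed quantizer, and optimized symmetric two-bit and three-bit quantizers numerically.
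Koch and Lapidoth \cite{KL} treated one-bit quantizers, with emphasis on low SNR.
Bounds are known for uniform quantizers with and without dither \cite{WDC,Koch,ASW}, and there are constant-gap and infinite-SNR results for several receiver architectures \cite{Rini,Khalili}.
To our knowledge, the capacity with optimized thresholds has not been determined to within a vanishing error when $K$ is of the order of $\sqrt P$.

For source quantization the corresponding problem is classical \cite{GN}.
The minimum mean square error (MSE) is given asymptotically by the Panter--Dite formula \cite{PD,Zador,BW}.
It is attained by a compander \cite{Bennett}, that is, by thresholds whose spacing varies slowly.
A high-resolution scalar quantizer can thus be described by its point density alone.
We will see that for capacity this description is sufficient in one range of $P/K^2$ and insufficient in the rest.

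In this paper, we consider the real Gaussian channel followed by an arbitrary memoryless threshold quantizer; the model is given in Sec.~II.
In Sec.~III we find the limit of the capacity loss for $P=sK^2$ (Theorem 1) and its first-order behavior for $P=o(K^2)$ (Theorem 2).
Together they give one formula that is asymptotically exact at all SNRs bounded away from zero (Corollary 1).
The formula involves a function $F(\rho)$, the effective number of messages that a unit length of the input axis can carry with $\rho$ thresholds.
In Sec.~IV-A we evaluate $F(\rho)$ exactly for all small $\rho$, by proving that equal spacing is optimal (Theorem 3).
In Sec.~IV-B we prove that equal spacing is not optimal for any large $\rho$ (Theorem 4).
Sec.~IV-C shows that a single critical value of $s$ separates the two behaviors (Theorem 5).
Sec.~V concludes the paper and states what is left open.

Several of the techniques have earlier sources.
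Cutting the line into blocks is the device behind Zador's theorem \cite{Zador,BW}, and we combine it with Shannon's formula for a sum of channels.
Theorem 3 uses the duality bound on capacity \cite{LM}, and is analogous to one-dimensional crystallization theorems \cite{BL}.
The perturbation in Theorem 4 is in the spirit of the Hermite perturbations of \cite{AZ}.
Unequal spacing is known to help for a \emph{fixed} constellation, for example in flash memories \cite{Flash}; in Theorem 4 the input is optimized on both sides of the comparison.

\emph{Notation}:
The standard normal density is $\phi$ and its upper tail is $Q$.
Entropy, binary entropy and differential entropy are written $H$, $H_{\mathrm b}$ and $h$, and information is measured in nats.
For a positive random variable $f$ we write $\Ent(f)=\E[f\ln f]-\E[f]\ln\E[f]\ge0$.

\section{System Model}

The input of the quantizer is
\begin{align}
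Y=X+Z,\qquad \E[X^2]\le P,
\end{align}
where $Z\sim\mathcal N(0,1)$ is independent of $X$.
A quantizer $q$ is specified by a locally finite set of thresholds.
The thresholds cut the line into intervals, called cells, and $q(Y)$ is the cell containing $Y$.
No symmetry is assumed, and the receiver gain is absorbed into the thresholds.
The capacity with $K$ levels is
\begin{align}
C_K(P)=\sup I(X;q(Y)),
\end{align}
where the supremum is over all inputs of power at most $P$ and all $q$ with at most $K-1$ thresholds.
Without quantization the capacity is $C(P)=\frac12\ln(1+P)$.
For a complex channel with the same quantizer on both branches, all rates double.

\subsubsection{The Standard Architecture}

Let $\gamma_K$ be the MSE of the $K$-level Lloyd--Max quantizer for $\mathcal N(0,1)$.
The Panter--Dite formula \cite{PD,BW} states that $K^2\gamma_K\to\sqrt3\pi/2$.
Take a Gaussian input, let $\hat Y$ be the Lloyd--Max reproduction of $Y$, and put $c=P/(1+P)$.
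Then $\E[(X-c\hat Y)^2]=c(1+\gamma_KP)$, and hence
\begin{align}\label{gmi}
C_K(P)\ge C(P)-\tfrac12\ln(1+\gamma_KP).
\end{align}
The right side is the GMI of this system under nearest neighbor decoding \cite{Zhang12,ZPZ}.

\subsubsection{Uniform and Locally Uniform Quantizers}

Let $H_\ell(x)$ be the entropy of $q(x+Z)$ when the thresholds are $(j+\frac12)\ell$, $j\in\mathbb Z$.
Define $\Fu(0)=0$ and
\begin{align}\label{Fu}
\Fu(\rho)=\rho\exp\Big(-\min_xH_{1/\rho}(x)\Big),\quad \rho>0.
\end{align}
This function is continuous.
The ratio $\Fu(\rho)/\rho$ is less than $1$ and tends to $1$ as $\rho\to0$.

A threshold is \emph{$\eta$-regular} if both adjacent cells are bounded and their widths differ by a factor of at most $1+\eta$.
A sequence $(q_K)$ of quantizers with at most $K$ levels is \emph{locally uniform} if, for some $\eta_K\to0$, all but $o(K)$ thresholds of $q_K$ are $\eta_K$-regular.
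Uniform quantizers, and companders with a fixed piecewise continuous point density, are locally uniform under any choice of gain.

\section{Capacity Loss: Asymptotically Exact Results}

\subsection{The Local Problem}

We first show that mutual information can be computed block by block.
Fix a guard length $g\ge1$.
For an interval $J$ with endpoints $a\le b$, let $q^J$ have the thresholds of $q$ in $(a-g,b+g)$, together with $a-g$ and $b+g$.

\textbf{Lemma 1}:
\emph{There is a function $\varepsilon(g)$, tending to $0$ as $g\to\infty$, with the following properties.}

\emph{(a) If $X\in J$, then $I(X;q(Y))\le I(X;q^J(Y))+\varepsilon(g)$.}

\emph{(b) Let $J_1,\dots,J_n$ be separated by gaps of at least $2g$, and let $X_i\in J_i$ achieve mutual information $I_i$ with a quantizer $q_i$.
Let $X$ be their mixture with weights $\pi_i$, and let $q$ have the thresholds of all the $q_i^{J_i}$. Then}
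\begin{align}\label{glue}
I(X;q(Y))\ge\sum_i\pi_i\ln\frac{e^{I_i}}{\pi_i}-\varepsilon(g).
\end{align}

\emph{(c) Let $q$ have $k$ thresholds and let $A>0$.
The line can be tiled by intervals $J_i$ of length $A$ so that the numbers $k_i$ of thresholds within distance $g$ of $J_i$ satisfy $\sum_ik_i\le k(1+2g/A)$.
Let $X$ have finite power, let $S$ be the index of its interval, and let $m_i=\exp I(X;q^{J_i}(Y)|S=i)$.
Then for any $c_i\ge0$,}
\begin{align}\label{cut}
I(X;q(Y))-\E[c_S]\le\varepsilon(g)+\ln\sum_im_ie^{-c_i},
\end{align}
\emph{where the sum is over the values that $S$ takes.}

\begin{IEEEproof}
(a) Outside the two unbounded cells of $q^J$, the value $q^J(Y)$ determines $q(Y)$.
Given $X=x$ and $Y>b+g$, put $d=b+g-x\ge g$.
The overshoot $Y-b-g$ has density at most $\phi(d)/Q(d)\le1+d$ and mean at most $1$.
Its divergence from the unit exponential law is thus at most $1+\ln(1+d)$.
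The left cell is treated alike, so
\begin{align*}
I(X;q(Y)|q^J(Y))\le2\sup_{d\ge g}Q(d)\big(1+\ln(1+d)\big).
\end{align*}

(b) Number the intervals from left to right and let $S$ be the index of $X$.
Let $\hat S$ be the number of intervals whose $g$-neighborhood begins to the left of $Y$.
Then $\hat S$ is a function of $q(Y)$, and $|\hat S-S|\le|Z|/g$.
An integer variable with mean absolute value at most $1/g$ has entropy tending to $0$ as $g\to\infty$, and hence so does $H(S|q(Y))$.
Now use $I(X;q(Y))=I(S;q(Y))+I(X;q(Y)|S)$ and (a).

(c) Under a uniformly random shift of the tiling, each threshold is counted $1+2g/A$ times on average, so a suitable shift exists.
Then (\ref{cut}) follows from $I(X;q(Y))\le H(S)+I(X;q(Y)|S)$, part (a), and Jensen's inequality.
\end{IEEEproof}

Let $m(A,k)$ be the supremum of $\exp I(X;q(Y))$ over inputs in $[0,A]$ and quantizers with at most $k$ thresholds.
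Bounding the output entropy and the input variance gives
\begin{align}\label{triv}
m(A,k)\le\min\{k+1,\,1+A/2\}.
\end{align}
Let $F_A$ be the least concave majorant of $\rho\mapsto m(A,\rho A)/A$ on $[0,\infty)$.

\textbf{Proposition 1}:
\emph{The limit}
\begin{align}\label{F}
F(\rho)=\lim_{A\to\infty}\frac{m(A,\rho A)}{A}
\end{align}
\emph{exists, uniformly on bounded sets of $\rho\ge0$.
It is concave and nondecreasing, and $\Fu(\rho)\le F(\rho)\le\min\{\rho,\frac12\}$.
For every $A>0$ and $g\ge1$,}
\begin{align}
F(\rho+2/A)&\ge e^{-\varepsilon(g)}\tfrac{A}{A+2g}F_A(\rho),\label{br1}\\
F(\rho)&\le e^{\varepsilon(g)}F_A\big(\rho+(2g\rho+2)/A\big).\label{br2}
\end{align}

\begin{IEEEproof}
The value $F_A(\rho)$ is approached by mixing blocks of length $A$ of two types.
Fill $[0,B]$ with such blocks, leaving gaps $2g$, and apply (\ref{glue}) with $\pi_i\propto e^{I_i}$.
For $\rho'>\rho+2/A$ this gives
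\begin{align}\label{super}
\liminf_{B\to\infty}\frac{m(B,\rho'B)}{B}\ge e^{-\varepsilon(g)}\frac{A}{A+2g}F_A(\rho).
\end{align}
By concavity $F_A(\rho)\ge(\rho/\rho')F_A(\rho')$.
Take $g=\sqrt A$, let $A\to\infty$, and then let $\rho\uparrow\rho'$.
We find that $\limsup_AF_A(\rho')$ is at most the left side of (\ref{super}).
Hence $F_A(\rho')$ and $m(A,\rho'A)/A$ have the same limit.
The limit is concave, nondecreasing, and at most $\min\{\rho,\frac12\}$ by (\ref{triv}).
It is therefore continuous, and monotonicity makes the convergence locally uniform.
Inequality (\ref{br1}) follows from (\ref{super}).
Inequality (\ref{br2}) follows from (\ref{cut}) with $c_i=0$, since $m_i\le AF_A((k_i+2)/A)$ and $F_A$ is concave.

Finally, let $X$ be uniform on $n$ consecutive points of $x+\ell\mathbb Z$, and use the uniform quantizer of step $\ell$.
The output index is the input index plus independent noise of entropy $H_\ell(x)$.
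So the mutual information is at least $\ln n-H_\ell(x)$, and Lemma 1(a) gives $F\ge\Fu$.
\end{IEEEproof}

\subsection{The Capacity for $P=sK^2$}

For $f\in\{F,\Fu\}$ and $\beta,\mu>0$, define
\begin{align}
f^*(\mu)&=\sup_{\rho\ge0}\,\{f(\rho)-\mu\rho\},\\
\Lambda_f(\mu)&=\int_{\mathbb R}e^{-x^2}f^*\big(\mu e^{x^2}\big)\,\dd x,\\
D_f(\beta,\mu;s)&=\beta s+\ln\big(\mu+\beta^{-1/2}\Lambda_f(\mu)\big).
\end{align}
Put
\begin{align}\label{G}
G(s)=\inf_{\beta,\mu>0}D_F,\qquad \Gu(s)=\inf_{\beta,\mu>0}D_{\Fu}.
\end{align}
Both are concave and nondecreasing in $s$.
The function $\Gu$ is explicit, since it involves only the entropy of a uniformly quantized Gaussian variable.

\textbf{Theorem 1}:
\emph{For every $s>0$,}
\begin{align}\label{thm1}
\lim_{K\to\infty}\big\{C_K(sK^2)-\ln K\big\}=G(s).
\end{align}
\emph{For a locally uniform sequence $(q_K)$ and inputs of power at most $sK^2$,}
\begin{align}\label{thm1u}
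\limsup_{K\to\infty}\big\{I(X;q_K(Y))-\ln K\big\}\le\Gu(s),
\end{align}
\emph{and some such sequence has limit $\Gu(s)$.}

\begin{IEEEproof}
\emph{Converse.}
Fix $\beta,\mu>0$ and $A\ge2$, and take $g=\sqrt A$.
Apply Lemma 1(c) with $c_i=\beta\inf_{x\in J_i}x^2/K^2$, and put $\mu_i=\mu e^{c_i}$.
Then $\E[c_S]\le\beta s$, and
\begin{align}\label{split}
\sum_im_ie^{-c_i}\le\mu K\Big(1+\frac{2g}{A}\Big)+\sum_ie^{-c_i}(m_i-\mu_ik_i).
\end{align}
We have $m_i-\mu_ik_i\le A\chi_A(\mu_i)$, where
\begin{align*}
\chi_A(t)=\sup_{k\ge0}\frac{m(A,k+2)-tk}{A}\in[0,1].
\end{align*}
This function is convex, and $\chi_A(t)\to F^*(t)$ for $t>0$ by Proposition 1 and (\ref{triv}).
After division by $K$, the last sum in (\ref{split}) is thus bounded by a Riemann sum for $\int e^{-\beta x^2}\chi_A(\mu e^{\beta x^2})\dd x$.
Let $K\to\infty$ and then $A\to\infty$.
By dominated convergence, the upper limit in (\ref{thm1}) is at most $D_F(\beta,\mu;s)$.

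For a locally uniform sequence we bound $m_i-\mu_ik_i$ more closely.
Only $o(K)$ blocks have an irregular threshold within distance $g$, and they contribute $o(K)$ in total.
Blocks with $k_i>A/\mu$ contribute nothing positive, and blocks with $k_i\le1$ have $m_i\le4$.
In every other block, the nearby thresholds are within $o(1)$ of those of a uniform quantizer.
Its step $\ell$ is bounded below in terms of $\mu$ alone, and $k_i\le(A+2g)/\ell+2$.
Merging the cells farther than $g$ from $x$ lowers the entropy by an amount that vanishes as $g\to\infty$, uniformly over such $\ell$.
Bounding the output entropy by $\ln(k_i+3)$, we get
\begin{align*}
m_i\le(1+\delta_A)(k_i+3)\,\ell\Fu(1/\ell)
\end{align*}
for large $K$, where $\delta_A\to0$ as $A\to\infty$.
Since $\ell\Fu(1/\ell)\le1$,
\begin{align*}
m_i-\mu_ik_i\le(A+2g)\Fu^*(\mu_i)+5+\delta_A(A/\mu+3).
\end{align*}
The same two limits now give (\ref{thm1u}).

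\emph{Achievability.}
Let $f$ be $F$ or the least concave majorant of $\Fu$.
Passing to the majorant does not change $\Fu^*$.
Define
\begin{align}\label{V}
V_f(s)=\sup_{p,\lambda}\int p(x)\ln\frac{f(\lambda(x))}{p(x)}\,\dd x.
\end{align}
The supremum is over nonnegative step functions of bounded support with $\int p=1$, $\int x^2p\le s$ and $\int\lambda\le1$.
The integrand is jointly concave in $(p,\lambda)$.
So $V_f$ is concave and finite, hence continuous, on $(0,\infty)$.
Using also $f(t\lambda)\ge tf(\lambda)$ for $t\le1$, we may restrict to pairs for which both inequalities are strict.

Subdivide the steps finely, dilate them by $K$, and shorten each by $2\sqrt K$.
On each step where $p>0$, use a nearly optimal solution of (\ref{F}) with the threshold density $\lambda$ of that step.
Mix these solutions with the weights given by $p$.
For large $K$ the power and the number of levels are admissible, and (\ref{glue}) with $g=\sqrt K$ shows that $\ln K+V_F(s)-o(1)$ is achievable.
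For the majorant of $\Fu$, first split each step into two parts, and use on each part the uniform quantizer and the lattice input from Proposition 1.
Each part creates at most four irregular thresholds.
Letting the number of parts grow slowly gives a locally uniform sequence.

It remains to compare $V_f$ with (\ref{G}).
Let $\beta\ge0$ be a supergradient of $V_f$ at $s$.
Maximizing the Lagrangian over $p$ gives
\begin{align*}
V_f(s)\ge\beta s+\ln\sup_{\int\lambda\le1}\int f(\lambda(x))e^{-\beta x^2}\dd x.
\end{align*}
If $\beta=0$, we may replace it by a small positive number at an arbitrarily small cost.
The last supremum is concave in the budget for $\int\lambda$.
With a supergradient $\mu\ge0$, it is at least
\begin{align*}
\mu+\sup_\lambda\int\big(f(\lambda)e^{-\beta x^2}-\mu\lambda\big)\dd x=\mu+\beta^{-1/2}\Lambda_f(\mu).
\end{align*}
Again $\mu=0$ may be replaced by a small positive number.
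Thus $V_f(s)$ is at least the corresponding infimum in (\ref{G}).
\end{IEEEproof}

The proof shows that $G=V_F$, so (\ref{V}) plays for capacity the role that Bennett's integral plays for the MSE.
Its Lagrangian is maximized by taking $\lambda(x)$ to maximize $F(\lambda)-\mu e^{\beta x^2}\lambda$, and $p(x)\propto F(\lambda(x))e^{-\beta x^2}$.
Because $F(\rho)\le\rho$, this point density has bounded support.

The converse bounds $I(X;q(Y))-\beta\E[X^2]/K^2$ uniformly in $X$ and $q$.
By the chain rule, $\ln K+G(s)+o(1)$ therefore remains an upper bound when the gain and all thresholds are reset at each sample as functions of the earlier quantizer outputs.

\subsection{A Formula for All SNRs}

The next result covers the regime in which the loss vanishes.
It includes the case of a fixed SNR.

\textbf{Theorem 2}:
\emph{Let $K\to\infty$, and let $P=P_K$ satisfy $P\ge P_0>0$ and $P/K^2\to0$. Then}
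\begin{align}\label{thm2}
C(P)-C_K(P)=(1+o(1))\frac{\sqrt3\,\pi}{4}\frac{P}{K^2}.
\end{align}

\begin{IEEEproof}
The upper bound on the loss is (\ref{gmi}).
For the lower bound, put $\delta=C(P)-I(X;q(Y))$; we may assume $\delta\to0$.
Let $\sigma^2=1+P$ and $c=P/\sigma^2$, and let $n(y)$ be the $\mathcal N(0,\sigma^2)$ density.
Put $L(x,y)=\phi(y-x)/n(y)$ and $r(y)=\E[L(X,y)]$.

The power constraint gives $\E[\ln L(X,Y)]\le C(P)$.
The left side equals $I(X;Y)+D(rn\|n)$, so $\int n|r-1|\to0$ by Pinsker's inequality.
Splitting the same expectation by the chain rule according to the cell of $Y$ gives
\begin{align}\label{cells}
\delta\ge\sum_Jn(J)\,\E\big[\Ent_J\,L(X,\cdot)\big].
\end{align}
Here $n(J)=\int_Jn$, and $\Ent_J$ is taken under $n$ conditioned on the cell $J$.

Fix $R\ge1$ and $a,\eta\in(0,1)$.
Add thresholds so that $[-R\sigma,R\sigma]$ is a union of cells of width at most $\eta$.
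This takes $O(R\sigma/\eta)=o(K)$ thresholds and does not increase $\delta$.
With $v=x-cy$ we have
\begin{align}\label{shift}
L(x,y+u)=L(x,y)e^{vu-cu^2/2}.
\end{align}
So if $y$ lies in one of these cells, of width $w$, and $|v|\le3/a$, then
\begin{align}\label{taylor}
n(J)\Ent_JL(x,\cdot)=n(y)L(x,y)w^3\Big(\frac{v^2}{24}+O_{a,R}(\eta)\Big).
\end{align}

We need a lower bound on the truncated second moment of $v$.
Let
\begin{align*}
\psi(v)=a^{-2}\big(\tfrac83\cosh av-\tfrac16\cosh2av-\tfrac52\big).
\end{align*}
Its power series shows that $\psi(v)\le v^2$.
Also $a^2\psi=z(2-z/3)$ with $z=\cosh av-1$, so $\psi(v)\le0$ for $|v|\ge3/a$.

Call $y\in[-R\sigma,R\sigma]$ good if $|r(y+ja)-1|\le\eta$ for $j=0,\pm1,\pm2$.
Since $\int n|r-1|\to0$, the other points of this interval have Lebesgue measure $o(\sigma)$.
By (\ref{shift}), $\E[L(X,y)e^{u(X-cy)}]=r(y+u)e^{cu^2/2}$.
At a good point, therefore,
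\begin{align*}
\E[L(X,y)\psi(X-cy)]\ge c\,(1-O(a^2))-O_a(\eta).
\end{align*}
Since $c\ge P_0/(1+P_0)$, a cell $J$ with a good point $y_J$ contributes to (\ref{cells}) at least
\begin{align*}
\frac{c}{24}\,n(y_J)w_J^3\big(1-O(a^2)-O_{a,R,P_0}(\eta)\big).
\end{align*}
By H\"older's inequality over these at most $K+o(K)$ cells,
\begin{align*}
\sum_Jn(y_J)w_J^3\ge\frac{1-O_R(\eta)-o(1)}{K^2}\Big(\int_{-R\sigma}^{R\sigma}n^{1/3}\Big)^3.
\end{align*}
Let $K\to\infty$, then $\eta\to0$, then $a\to0$ and $R\to\infty$.
The result follows from $(\int_{\mathbb R}n^{1/3})^3=6\sqrt3\pi\sigma^2$ and $c\sigma^2=P$.
\end{IEEEproof}

\textbf{Corollary 1}:
\emph{The function $\mathcal L(s)=\frac12\ln s-G(s)$ is positive and nondecreasing.
It satisfies $\mathcal L(s)\sim\frac{\sqrt3\pi}{4}s$ as $s\to0$, and $\mathcal L(s)=\frac12\ln s+o(1)$ as $s\to\infty$.
For every $P_0>0$,}
\begin{align}\label{unif}
\lim_{K\to\infty}\,\sup_{P\ge P_0}\left|\frac{C(P)-C_K(P)}{\mathcal L(P/K^2)}-1\right|=0.
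\end{align}

\begin{IEEEproof}
By Theorem 1, monotonicity in $P$ and continuity of $G$, the loss tends to $\mathcal L(s)$ whenever $K\to\infty$ and $P/K^2\to s\in(0,\infty)$.
The loss is nonincreasing in $K$, so $\mathcal L$ is nondecreasing.
Given $s_j\to0$, choose $K_j$ so large that $P_j=s_jK_j^2\ge1$ and the loss is within $s_j^2$ of $\mathcal L(s_j)$.
Theorem 2 then gives the behavior at $0$, and hence positivity.
In (\ref{V}), $F(\rho)\le\rho$ gives $G\le0$, and taking $p=\lambda$ uniform gives $G(s)\to0$ as $s\to\infty$.

It suffices to check (\ref{unif}) along sequences on which $P/K^2$ converges in $[0,\infty]$.
Finite positive limits were just treated, and the limit $0$ is Theorem 2.
If the limit is infinite, the numerator and the denominator are both $\frac12\ln(P/K^2)+O(1)$.
\end{IEEEproof}

The loss in (\ref{gmi}) tends to $\frac12\ln(1+\frac{\sqrt3\pi}{2}s)$.
As $s\to0$, no other input, thresholds or decoder improves it to first order.
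As $s\to\infty$, it exceeds the unavoidable loss by $\frac12\log_2\frac{\sqrt3\pi}{2}\approx0.72$ bit per real dimension.

\section{Optimal Threshold Spacing}

Theorem 1 reduces the optimality of locally uniform quantizers to a comparison of $F$ with $\Fu$.
This section makes that comparison at low and at high threshold density, and then returns to the power-constrained channel.

\subsection{Low Density: Equal Spacing Is Optimal}

\textbf{Theorem 3}:
\emph{There is $\ell_0$ such that, for every $\ell\ge\ell_0$,}
\begin{align}
F(1/\ell)=\Fu(1/\ell)=\frac1\ell\,e^{-H_\ell(0)}.
\end{align}

This is an equality at each fixed $\ell$, so the proof must account exactly for the first-order interaction between all cells.

\begin{IEEEproof}
By Proposition 1, only the upper bound on $F$ is needed.
Write $H_0=H_\ell(0)$ and $H_0'=\dd H_\ell(0)/\dd\ell$.
Let $\theta=e^{-\ell^2/8}$, and let $\Ot(\theta^n)$ denote a quantity of absolute value at most $\theta^ne^{O(\ell)}$.
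Implied constants are absolute, and $\ell$ is large.

Consider a quantizer with cells indexed by $\mathbb Z$, whose widths $w_i$ equal $\ell$ for all but finitely many $i$.
Let $W_x(i)$ be the probability that $x+Z$ is in cell $i$.
We will construct numbers $h_i$ such that
\begin{align}
\sum_iW_x(i)h_i&\le H(W_x)\quad\text{for all }x,\label{feas}\\
\sum_i\big(e^{H_0-h_i}-1\big)&\le|H_0'|\sum_i(w_i-\ell).\label{value}
\end{align}

\emph{1) The entropy.}
Relabel the cells so that $x$ is in cell $0$.
Let $t_j^-$ and $t_j^+$ be the distances from $x$ to the $j$th threshold on its left and right.
Write $t_1^-=\ell/2+\xi$ and $t_1^+=\ell/2+\zeta$, and note that $t_{j+1}^\pm=t_j^\pm+w_{\pm j}$.
With $\kappa(t)=H_{\mathrm b}(Q(t))$, the chain rule gives
\begin{align}\label{ent}
H(W_x)={}&\kappa(t_1^-)+\kappa(t_1^+)-M\big(Q(t_1^-),Q(t_1^+)\big)\notag\\
&+\sum_\pm\sum_{j\ge1}R(t_j^\pm,t_{j+1}^\pm),
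\end{align}
where $R(t,t')=Q(t)H_{\mathrm b}(Q(t')/Q(t))\ge0$ and
\begin{align*}
M(y,z)={}&(1-y-z)\ln(1-y-z)\\
&-(1-y)\ln(1-y)-(1-z)\ln(1-z).
\end{align*}
Near the origin, $M(y,z)$ is $yz$ times an analytic function.
For $t\ge1$ and $t'\ge t+1$, direct differentiation shows that $R$ and its partial derivatives up to order two are $O(t'^4Q(t'))$.

Call the configuration \emph{tame} if $\xi,\zeta\in[-1,2]$ and $|w_j-\ell|\le1$ for all $j$.
Then $t_j^\pm\ge(j-\frac12)(\ell-2)$, so
\begin{align}\label{tail}
\sum_{j\ge n}4^j(t_j^\pm)^4Q(t_j^\pm)=\Ot(\theta^n),\quad n=1,2.
\end{align}

The function $\kappa$ decreases on $[0,\infty)$.
As $t\to\infty$ we have $\kappa\sim t^2Q(t)/2$, $\kappa'\sim-t\kappa$ and $\kappa''\sim t^2\kappa$.
Put $\kappa_0=\kappa(\ell/2)$, $\kappa_1=\kappa((\ell-1)/2)$, and
\begin{align*}
B(y)=\kappa(\ell/2+y)-\kappa_0-\kappa'(\ell/2)y.
\end{align*}
On $[-1,2]$ the function $B$ is convex, and
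\begin{align}\label{B}
\theta e^{-O(\ell)}y^2\le B(y)\le\theta e^{O(\ell)}y^2.
\end{align}
Moreover $B(\frac12)\sim\ell\kappa_0/4$ and $B(-\frac12)\sim\kappa_1\sim e^{\ell/4-1/8}\kappa_0$.

\emph{2) The numbers $h_i$.}
Let $W^0$ be the law $W_x$ when $\xi=\zeta=0$ and all widths are $\ell$.
At this configuration let $d_0=\partial H/\partial\xi=\partial H/\partial\zeta$, and let $d_j=\partial H/\partial w_j$ for $j\ne0$.
The sequences $W^0$ and $d$ are even, and $\sum_jd_j=H_0'$.

Work in the convolution algebra with norm $\|a\|=\sum_j2^{|j|}|a_j|$ and unit $\delta_0$.
By (\ref{ent}) and (\ref{tail}), $\|W^0-\delta_0\|=\Ot(\theta)$ and $\|d-\kappa'(\ell/2)\delta_0\|=\Ot(\theta^2)$.
So $W^0*a=d$ has a solution $a$, and
\begin{align}\label{a}
\|a-\kappa'(\ell/2)\delta_0\|=\Ot(\theta^2),\quad\sum_ja_j=H_0'\sim-\frac{\ell\kappa_0}{2}.
\end{align}
Let $u_i$ be $w_i-\ell$ clipped to $[-1,1]$.
Put $v=a*u$ and $p_i=\theta^{3/2}\sum_j2^{-|j|}u_{i+j}^2$, and define
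\begin{align}
h_i=H_0+v_i+B(u_i/2)-p_i.
\end{align}
Since $H_0\sim2\kappa_0$, we have $h_i=\Ot(\theta)$ and $h_i\le\frac32\kappa_1$ for all $i$.
If $u_i=1$, then $h_i\le-\kappa_0$.

\emph{3) Proof of (\ref{feas}).}
If $\min\{\xi,\zeta\}<-1$, then $H(W_x)\ge\kappa(\ell/2-1)\ge2\kappa_1$, which suffices.
So let $\xi,\zeta\ge-1$.
If $w_0<\ell-1$, then (\ref{ent}) and convexity of $\kappa$ give $H(W_x)\ge2\kappa_1-\Ot(\theta^2)$, which again suffices.
If $w_0>\ell+1$, the left side of (\ref{feas}) is at most $-\kappa_0/2+\Ot(\theta^2)<0$.

In the remaining case $\xi,\zeta\in[-1,2]$ and $\xi+\zeta=u_0$. Put
\begin{align*}
N^2=\xi^2+\zeta^2+\sum_j2^{-|j|}u_j^2.
\end{align*}
We first replace every width by $\ell+u_j$.
This makes the configuration tame and leaves the $h_i$ unchanged.
If any width changes, let $n\ge1$ be the least $|j|$ for which this happens; then $N^2\ge2^{-n}$.
The distances $t_1^\pm,\dots,t_n^\pm$ are unaffected.
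By (\ref{tail}) and $R\ge0$, the replacement raises the entropy by at most $2^{-n}\Ot(\theta^2)$.
It changes $\sum_jW_x(j)h_j$ by at most $2\max_j|h_j|\,(Q(t_n^-)+Q(t_n^+))=2^{-n}\Ot(\theta^2)$.
The total error is thus $\Ot(\theta^2)N^2$.

For $\tau\in[0,1]$, let $W^\tau$ be the law for the tame configuration with parameters $(\tau\xi,\tau\zeta,\tau u)$, and put
\begin{align*}
\Phi(\tau)=H(W^\tau)-H_0-\tau\sum_jW^\tau(j)v_j.
\end{align*}
Then $\Phi(0)=0$, and $\Phi'(0)=(d*u)_0-(W^0*a*u)_0=0$.
The distances $t_j^\pm$ are affine in $\tau$, and
\begin{align*}
|\dd t_j^\pm/\dd\tau|\le3\cdot2^{j/2}N,\qquad|v_j|\le2^{|j|/2}N\,\Ot(\theta).
\end{align*}
Write the sum in $\Phi$ as $v_0+\sum_{j\ne0}W^\tau(j)(v_j-v_0)$.
By (\ref{ent}) and (\ref{tail}), all terms of $\Phi''$ except those from $\kappa(t_1^-)+\kappa(t_1^+)$ add up to $\Ot(\theta^2)N^2$.
Hence
\begin{align*}
\Phi(1)=B(\xi)+B(\zeta)+\Ot(\theta^2)N^2.
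\end{align*}
Also $\sum_{j\ne0}W^1(j)B(u_j/2)=\Ot(\theta^2)N^2$, and $B(u_0/2)\le\frac12(B(\xi)+B(\zeta))$.
Since $W^1(0)\ge\frac12$ and all $p_j\ge0$, the right side of (\ref{feas}) minus its left side is at least
\begin{align*}
\tfrac12\big(B(\xi)+B(\zeta)+p_0\big)-\Ot(\theta^2)N^2.
\end{align*}
By (\ref{B}), this is at least $(\frac12\theta^{3/2}-\Ot(\theta^2))N^2\ge0$.

\emph{4) Proof of (\ref{value}).}
Put $z_i=h_i-H_0$.
Then $e^{-z_i}-1\le-z_i+z_i^2$ and $\sum_iz_i^2=\Ot(\theta^2)\sum_iu_i^2$.
Also $\sum_ip_i=3\theta^{3/2}\sum_iu_i^2$.
By (\ref{B}) and (\ref{a}),
\begin{align*}
\sum_i(e^{-z_i}-1)\le\sum_i\big(|H_0'|u_i-\tfrac12B(u_i/2)\big).
\end{align*}
Each term on the right is at most $|H_0'|(w_i-\ell)$.
For $w_i\ge\ell-1$ this holds because $u_i\le w_i-\ell$.
For $w_i<\ell-1$ it holds because $B(-\frac12)\ge2\ell|H_0'|$.

\emph{5) Conclusion.}
Fix $\ell$. Let $X\in J=[0,A]$, and let $q$ have at most $A/\ell$ thresholds.
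Pass to $q^J$ with $g=\sqrt A$, and cut its two unbounded cells into cells of width $\ell$.
There are $k\le A/\ell+1$ inner cells, of total length $A+2g$.
Let $n_i=0$ on the inner cells, and let $n_i=1,2,\dots$ count outward on each side.

Apply the duality bound with output law proportional to $e^{-h_i-n_i}$.
By (\ref{feas}) and Lemma 1(a),
\begin{align*}
I(X;q(Y))\le\ln\sum_ie^{-h_i-n_i}+o(1),\quad A\to\infty.
\end{align*}
On the outer cells $|z_i|=O(2^{-n_i})$.
So by (\ref{value}) the sum is at most
\begin{align*}
e^{-H_0}\big(k+|H_0'|(A+2g-k\ell)\big)+O(1).
\end{align*}
This increases with $k$, since $\ell|H_0'|<1$.
It is therefore at most $e^{-H_0}A/\ell+O(\sqrt A)$.
\end{IEEEproof}

\subsection{High Density: Equal Spacing Is Not Optimal}

A ripple of frequency $\omega$ in the input density is almost erased at the output, so it costs little.
Its effect on the conditional variance of $X$ given $Y$ is larger by a factor of about $\omega^2$.
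Thresholds that follow this variance can gain more than the ripple costs.

\textbf{Theorem 4}:
\emph{For all sufficiently large $\rho$, we have $F(\rho)>\Fu(\rho)$.}

\begin{IEEEproof}
Let $\ell=1/\rho$, and let $U$ be uniform on $[-\frac12,\frac12]$.
Put $\mathcal E_w(t)=w\,\Ent(\phi(t+wU))>0$.
For cells with widths $w_k$ and midpoints $y_k$,
\begin{align}\label{Eid}
H(W_x)+\sum_kW_x(k)\ln w_k=h(Z)+\sum_k\mathcal E_{w_k}(x-y_k).
\end{align}
We need the transform $T_\omega(w)=\int\mathcal E_w(t)\cos\omega t\,\dd t$.

We have $\mathcal E_w(t)=w\phi(t)S(wt,w^2)$, with $S(z,v)=\Ent(e^{-zU-vU^2/2})$.
For complex $z,v$ with $|\mathrm{Im}\,z|\le1$ and $|v|\le1$, the exponential has argument at most $5/8$ in absolute value.
So $S$ is analytic there and is $O(e^{|z|})$.
It is even in $z$, and $S=z^2/24+O((|z|^4+|v|^2)e^{|z|})$.
For $w\le\frac12$ and $0\le\omega w\le\frac12$, shifting the contour by $\mathrm j\omega$ gives
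\begin{align}\label{T}
T_\omega(w)&=we^{-\omega^2/2}\,\E\big[S(w(Z+\mathrm j\omega),w^2)\big]\notag\\
&=e^{-\omega^2/2}\Big(\frac{(1-\omega^2)w^3}{24}+O\big((1+\omega^4)w^5\big)\Big).
\end{align}
By Cauchy's estimates for $S$, this expansion may be differentiated twice in $w$.

Shifting instead by $\mathrm j/(2\ell)$ gives $T_{2\pi m/\ell}(\ell)=O(\ell e^{-3m/\ell^2})$ for integers $m\ge1$, because $\pi-\frac18>3$.
Poisson summation in (\ref{Eid}) then yields
\begin{align}\label{Fuas}
\ln\Fu(\rho)=-h(Z)-\frac{T_0(\ell)}{\ell}+O\big(e^{-3/\ell^2}\big).
\end{align}

Now put $n=\lfloor\ell^{-1/3}\rfloor$, $\omega=2\pi/(n\ell)$, $a=e^{-\omega^2/2}$ and $b=\omega^2a/3$.
As $\ell\to0$ we have $b\to0$, $\omega\ell\to0$ and $\omega^4\ell^2\to\infty$.
Use the thresholds
\begin{align}
t_k=k\ell+\frac b\omega\sin(\omega k\ell),\quad k\in\mathbb Z,
\end{align}
which have density $\rho$ and period $n\ell$.
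Let $X$ have density $(1+\cos\omega x)/A$ on $[0,A]$, where $A$ is a multiple of $n\ell$.
The density of $Y$ is at most $(1+a\cos\omega y)/A$, and $\E[\cos\omega Y]=a/2$.
Hence $h(Y)\ge\ln A-a^2/2$.
The entropy of $q(Y)$ plus the mean logarithm of the width of its cell is at least $h(Y)$.
So (\ref{Eid}), Lemma 1(a) and $A\to\infty$ give
\begin{align}\label{Flow}
\ln F(\rho)\ge{}&-h(Z)-\frac{a^2}{2}\notag\\
&-\frac1\ell\big\langle T_0(w_k)+T_\omega(w_k)\cos\omega y_k\big\rangle,
\end{align}
where $\langle\cdot\rangle$ is the average over $n$ consecutive values of $k$.

With $\vartheta_k=\omega(k+\frac12)\ell$, we have $w_k=\ell(1+b_1\cos\vartheta_k)$ and $\omega y_k=\vartheta_k+b_2\sin\vartheta_k$.
Here $b_1$ and $b_2$ do not depend on $k$, and $b_1\sim b_2\sim b$.
Since $\langle\cos\vartheta_k\rangle=0$ and $\langle\cos^2\vartheta_k\rangle=\frac12$, Taylor's formula and (\ref{T}) give
\begin{align*}
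\langle T_0(w_k)\rangle&=T_0(\ell)+(1+o(1))\,\ell^3b^2/16,\\
\langle T_\omega(w_k)\cos\omega y_k\rangle&=-(1+o(1))\,\ell^3\omega^2ab/24.
\end{align*}
Substituting into (\ref{Flow}) and subtracting (\ref{Fuas}), we obtain
\begin{align*}
\ln\frac{F(\rho)}{\Fu(\rho)}\ge a^2\Big((1+o(1))\frac{\omega^4\ell^2}{144}-\frac12\Big)-O\big(e^{-3/\ell^2}\big).
\end{align*}
This is positive for small $\ell$, because $a^2=e^{-O(\ell^{-4/3})}$.
\end{IEEEproof}

\subsection{The Critical Ratio}

\textbf{Theorem 5}:
\emph{There is $s_{\mathrm c}\in(0,\infty)$ such that $G(s)=\Gu(s)$ for $s\ge s_{\mathrm c}$, and $G(s)>\Gu(s)$ for $0<s<s_{\mathrm c}$.
Consequently, for fixed $s$, $P=sK^2$ and $K\to\infty$, the following hold.}
\begin{itemize}
\item \emph{If $s\ge s_{\mathrm c}$, then $C_K(P)=\ln K+\Gu(s)+o(1)$, and a locally uniform sequence of quantizers achieves this rate.}
\item \emph{If $s<s_{\mathrm c}$, then every locally uniform sequence, with any inputs, falls short of $C_K(P)$ by at least $G(s)-\Gu(s)-o(1)$.}
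\end{itemize}

\begin{IEEEproof}
The functions $F^*\ge\Fu^*$ are continuous and nonincreasing.
They are positive on $(0,1)$ and zero on $[1,\infty)$.

Put $\mu_0=\ell_0F(1/\ell_0)$, which is less than $1$ by Theorem 3.
For $\mu\ge\mu_0$, concavity gives $F(\rho)\le\mu\rho$ whenever $\rho\ge1/\ell_0$.
Hence $F^*(\mu)=\Fu^*(\mu)$ for $\mu\ge\mu_0$.
On the other hand, (\ref{Eid}) and (\ref{Fuas}) show that $\Fu<e^{-h(Z)}$ and that $\Fu(\rho)\to e^{-h(Z)}$ as $\rho\to\infty$.
So the maximizers defining $\Fu^*(\mu)$ tend to infinity as $\mu\to0$, and Theorem 4 gives $F^*(\mu)>\Fu^*(\mu)$ for small $\mu$.
It follows that $\mu_{\mathrm c}=\sup\{\mu:F^*(\mu)>\Fu^*(\mu)\}$ lies in $(0,1)$, and that for $\mu>0$,
\begin{align}\label{muc}
\Lambda_F(\mu)=\Lambda_{\Fu}(\mu)\iff\mu\ge\mu_{\mathrm c}.
\end{align}

Next we show that both infima in (\ref{G}) are attained.
By Theorem 3 and concavity, $F(\rho)/\rho$ is nonincreasing and less than $1$.
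So $F^*(1-\eta)=o(\eta)$ and $\Lambda_F(1-\eta)=o(\eta^{3/2})$ as $\eta\to0$.
Taking $\mu=1-\eta$ and $\beta=\eta/(2s)$ gives $G(s)<0$.
With Corollary 1,
\begin{align}\label{strict}
\Gu(s)\le G(s)<\min\{0,\tfrac12\ln s\}.
\end{align}
For either $f$ and every $\beta$,
\begin{align}\label{Dlow}
D_f(\beta,\mu;s)\ge\max\big\{\ln\mu,\ \tfrac12\ln\big(2es\Lambda_f(\mu)^2\big)\big\}.
\end{align}
Also $\lim_{\mu\to0}\Lambda_f(\mu)\ge\sqrt\pi e^{-h(Z)}=(2e)^{-1/2}$.
Thus (\ref{strict}) and (\ref{Dlow}) confine $\mu$ to a compact subset of $(0,1)$ along a minimizing sequence.
This in turn confines $\beta$ to a compact subset of $(0,\infty)$, so minimizers exist.
The same two inequalities show that a minimizing $\mu$ tends to $0$ as $s\to0$, and to $1$ as $s\to\infty$.

We claim that $G(s)=\Gu(s)$ if and only if some minimizer of $D_{\Fu}$ has $\mu\ge\mu_{\mathrm c}$.
If there is such a minimizer, then $D_F=D_{\Fu}$ at it by (\ref{muc}), so $G(s)\le\Gu(s)$.
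Conversely, if $G(s)=\Gu(s)$, then a minimizer of $D_F$ also minimizes $D_{\Fu}$ with the same value, and (\ref{muc}) applies.
In particular, equality fails for small $s$ and holds for large $s$.

Finally, let $(\beta,\mu)$ and $(\beta',\mu')$ minimize $D_{\Fu}$ at $s$ and at $s'>s$, respectively.
Adding the two optimality inequalities gives $\beta'\le\beta$.
If $\beta'=\beta$, then $(\beta,\mu)$ is also a minimizer at $s'$.
If $\beta'<\beta$, note that $\mu$ minimizes $\sqrt\beta\,\mu+\Lambda_{\Fu}(\mu)$, and likewise for $\mu'$ and $\beta'$.
Adding these two inequalities gives $\mu'\ge\mu$.
So equality at $s$ implies equality at $s'$.
The set of $s$ with equality is closed by continuity, and is therefore of the form $[s_{\mathrm c},\infty)$.
The two consequences follow from Theorem 1.
\end{IEEEproof}

In terms of the resolution $\log_2K$, locally uniform quantizers achieve the capacity at high SNR up to $\frac12\log_2(P/s_{\mathrm c})$ bits.
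At any fixed excess over this resolution they do not.
Their shortfall vanishes as the excess grows, since Theorems 1 and 2 and the Panter--Dite compander bound it by $O(s)$.

\section{Conclusion}

For memoryless threshold quantizers with many levels, the capacity loss of the Gaussian channel depends on the resolution and the SNR only through $P/K^2$, provided that the SNR is bounded away from zero.
The standard architecture has the optimal loss to first order as this ratio tends to zero.
At and above a critical ratio, the capacity has an explicit formula and is achieved by slowly varying threshold spacing.
Below it, the optimal thresholds must have structure on the scale of the noise.

Two questions remain open.
Outside the range of Theorem 3, we know $F$ only through the limit (\ref{F}) and the convergent bounds (\ref{br1}) and (\ref{br2}), and we have not identified the optimal threshold patterns.
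Also, the proofs give no numerical values for $\ell_0$ and $s_{\mathrm c}$, and the gain established in Theorem 4 is very small.
Its true size at moderate threshold densities is still to be determined.

\end{document}
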